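# Algebraic complexity of Wishart type products of dependent blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $B$ be the product of $p$ consecutive off-diagonal blocks of one large Hermitian random matrix, asymptotically free from diagonal matrices, whose limit distribution $\nu$ is compactly supported and is not a point mass. For blocks taken from independent matrices, Lenczewski and Sałapata found a product formula for the $S$-transform of the limit distribution of $BB^*$. We show how far such a description extends to dependent blocks. If the even free cumulants of $\nu$ form a geometric sequence, the $S$-transform is rational for all $p$. For every other $\nu$ and almost all asymptotic dimensions of the blocks, it is transcendental or has degree at least $2^{\lfloor p/6\rfloor}$. If, moreover, the even cumulants avoid an explicit two-parameter family, then for large $p$ it cannot be computed without solving an equation of exponential degree, even when arbitrary radicals are allowed. The exponential order is attained by sums of Wigner and Wishart matrices.

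## 1. Introduction

Long products of large random matrices often have simple limit distributions. For $p$ independent rectangular Gaussian factors, the squared singular values follow a free multiplicative convolution of Marchenko–Pastur laws. Its $S$-transform is rational, and its moments are given by Fuss–Catalan numbers and their polynomial refinements [3, 9]. The Fuss–Catalan numbers also appear for powers of one matrix with independent entries [1], so dependence between the factors need not complicate the answer.

We consider the more general model of Lenczewski and Sałapata [10]. Let $Y$ be an $N\times N$ Hermitian random matrix whose norms are almost surely bounded, and let $\tau$ be the expected normalized trace. Assume that $Y$ is asymptotically free from deterministic diagonal matrices, and that its limit distribution $\nu$ is compactly supported and is not a point mass. The free cumulants of $\nu$ are denoted by $r_k$. Let $D_0,\dots,D_p$ be diagonal projections adding up to the identity, with *asymptotic dimensions* $d_j=\lim\tau(D_j)>0$. Put
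$$
B=X_1X_2\cdots X_p,\qquad X_j=D_{j-1}YD_j .
$$
Let $\mu$ be the limit distribution of $BB^*$ on the range of $D_0$. We write $G_\mu$ for its Cauchy transform, $\psi_\mu$ for its moment series without constant term, and $S_\mu(z)=(1+z)\psi_\mu^{-1}(z)/z$.

If each $X_j$ is taken from its own independent copy of $Y$ instead, then [10, Lemma 5.2] gives
$$
S_\mu(x/d_0)=\frac{S_{\widetilde\nu}(x)^p}{(x+d_1)\cdots(x+d_p)}, \tag{1.1}
$$
where $S_{\widetilde\nu}(x)=R_{\widetilde\nu}^{-1}(x)/x$ and $R_{\widetilde\nu}(z)=\sum_{k\ge1}r_{2k}z^k$. Thus one inversion suffices for all $p$ and all dimensions. For blocks of the same matrix, [10, Section 7] gives a functional equation for two square blocks. We show that, apart from the classical cases, nothing comparable to (1.1) exists for long dependent products.

Call the dimensions *generic* if $d_1,\dots,d_p$ are algebraically independent over $\mathbb Q(r_2,r_4,\dots)$. This field is countable, so almost every point of the simplex is generic. The *degree* of a function is its degree over $\mathbb C(z)$, taken to be infinite if the function is transcendental.

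Our first result is a dichotomy. If $(r_{2k})$ is a geometric sequence, with ratio zero allowed, then $S_\mu$ is rational and $\deg G_\mu\le 3p$ (Proposition 6.1). This covers Wigner and Wishart matrices. For **every other** $\nu$, all $p$ and generic dimensions,
$$
\deg S_\mu\ \ge\ 2^{\lfloor p/6\rfloor},\qquad \deg G_\mu\ \ge\ 2^{\lfloor p/6\rfloor+1}
$$
(Theorem 5.1). These bounds do not depend on $\nu$.

A large degree alone does not exclude a short formula, such as a product of $p$ expressions containing different square roots. Our second result excludes such formulas when $z/R_{\widetilde\nu}(z)$ is not a polynomial of degree at most two. In that case there is an explicit integer $m\ge4$, depending on $\nu$, with the following property. For generic dimensions and $n=\lfloor p/(2m-2)\rfloor\ge3$, the function $S_\mu$ cannot be built from radicals and roots of equations of degree less than $2^n$ (Theorem 5.2). For freely infinitely divisible $\nu$ with non-geometric even cumulants, this applies with $m=4$. For sums of Wigner and Wishart matrices we also prove an exponential upper bound (Proposition 6.2).

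Algebraic limit distributions were studied systematically by Rao and Edelman [12]. Shlyakhtenko and Skoufranis [13] proved algebraicity for polynomials in free semicircular variables, and Anderson [2] proved it for polynomials in free variables with algebraic laws. In particular, $G_\mu$ is algebraic whenever $G_\nu$ is. These results give no lower bounds. Monodromy groups of related equations, for Jacobi matrices on trees, are studied by Watanabe [14]. Our measure of complexity is a variant of the Galois width of Duff [5].

The idea of the proof is to give the dimensions complex values. Unless the even cumulants are geometric, some product of at most five blocks can be tuned so that its first moment vanishes while a higher one does not. This creates a branch point of the $S$-transform. We join many such products by thin blocks and compute the limit by counting trees.

Section 2 contains the combinatorial setting. The tuned products are constructed in Section 3 and joined in Section 4. The lower bounds are proved in Section 5, and Section 6 gives upper bounds and examples.

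After rescaling $Y$, we assume throughout that $r_2=1$, and we write
$$
a_k=r_{2k},\qquad q=a_2,\qquad \Delta=a_3-q^2,\qquad \Psi=d_0\psi_\mu .
$$

## 2. Limit moments and segments

Place $2pk$ points on a circle. Starting from a distinguished point, color them by the sequence $0,1,\dots,p,p-1,\dots,1$, repeated $k$ times. Let $\mathcal P_k(p)$ be the set of noncrossing partitions of these points in which each block $U$ has a single color $c(U)$.

We draw the blocks as *polygons*, allowing chords and single points. They cut the disc into
$$
1+\sum_U(|U|-1) \tag{2.1}
$$
*regions*. The arcs bounding a region $V$ form a closed walk on $\{0,\dots,p\}$ with steps $\pm1$. Its length $|V|$ is even. Its local maxima and minima will be called *peaks* and *valleys*.

The points represent the projections in $(BB^*)^k$, and the arcs represent the factors $Y$. The regions are the blocks of the Kreweras complement. Hence the formula for mixed moments of free variables [11, Theorem 14.4] gives
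$$
\Psi(z)=\sum_{k\ge1}z^k\sum_{\sigma\in\mathcal P_k(p)}\ \prod_U d_{c(U)}\prod_V r_{|V|}. \tag{2.2}
$$
This is the dual form of [10, Theorem 3.1].

**Definition 2.1.** A *segment* of length $l\ge1$ is a tuple $E=(e_1,\dots,e_{l-1})$ of parameters. Let $\mathcal P_k^0(l)$ consist of those partitions in $\mathcal P_k(l)$ in which all points of colors $0$ and $l$ are singletons. Put
$$
\kappa_k(E)=\sum_{\sigma\in\mathcal P^0_k(l)}\ \prod_{|U|>1}e_{c(U)}^{|U|-1}\prod_V r_{|V|},
\qquad C_E(z)=\sum_{k\ge1}\kappa_k(E)z^k .
$$
We write $E\circ_fF$ for the segment $(E,f,F)$, whose length is the sum of the two lengths, and $EF$ for $E\circ_0F$. The reversed tuple is denoted by $E^*$. By symmetry, $\kappa_k(E^*)=\kappa_k(E)$.

The next lemma is a version of the formula for cumulants with products as arguments [11, Theorem 11.12].

**Lemma 2.1.** *If $E=E_1\circ_{f_1}E_2\circ_{f_2}\cdots\circ_{f_{s-1}}E_s$, then*
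$$
\kappa_k(E)=\sum_{\sigma\in\mathcal P^0_k(s)}\ \prod_{|U|>1}f_{c(U)}^{|U|-1}\prod_V\kappa(V),
$$
*where $\kappa(V)$ is a polynomial in the parameters of $E_1,\dots,E_s$ determined by the walk of $V$. If this walk goes straight from $i-1$ up to $j$ and back, then $\kappa(V)=\kappa_1(E_i\cdots E_j)$. If it goes $j$ times from $i-1$ to $i$ and back, then $\kappa(V)=\kappa_j(E_i)$.*

*Proof.* First draw the polygons whose colors are endpoints of the segments $E_i$. They form an element of $\mathcal P_k^0(s)$. Every remaining polygon lies in one of its regions, and different regions can be filled independently. Define $\kappa(V)$ as the total weight of all fillings of $V$. The two special cases follow from Definition 2.1. ∎

**Proposition 2.1.** *Let $E=(1/d_1,\dots,1/d_{p-1})$ and $\Lambda=(d_1\cdots d_{p-1})^2$. Then*
$$
\Psi=C_E\big(\Lambda z(\Psi+d_0)(\Psi+d_p)\big). \tag{2.3}
$$
*If $\kappa_1(E)\ne0$, then*
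$$
S_\mu(x/d_0)=\frac{C_E^{-1}(x)}{\Lambda x(x+d_p)} . \tag{2.4}
$$

*Proof.* In (2.2), write $d_c=d_c^{|U|}(1/d_c)^{|U|-1}$ for each polygon of color $0<c<p$. Each such color occurs $2k$ times, so the first factors contribute $\Lambda^k$. Now draw the polygons of colors $0$ and $p$ first. We obtain formula (2.2) for one factor, with $r_{2i}$ replaced by $\Lambda^i\kappa_i(E)$.

For one factor, the proof of [10, Lemma 5.1] gives $\Psi=R_{\widetilde\nu}(z(\Psi+d_0)(\Psi+d_1))$. That proof is combinatorial and holds for an arbitrary sequence of cumulants. This gives (2.3), and (2.4) follows by inversion. ∎

We shall need the first two cumulants. Partitions in $\mathcal P_1^0(l)$ are sets of parallel chords, so
$$
\kappa_1(E)=\sum_{0=i_0<i_1<\dots<i_s=l}e_{i_1}\cdots e_{i_{s-1}}\prod_{j=1}^s a_{i_j-i_{j-1}} . \tag{2.5}
$$
In particular,
$$
\kappa_1(E\circ_fF)=\kappa_1(EF)+f\kappa_1(E)\kappa_1(F). \tag{2.6}
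$$

For $s=k=2$ in Lemma 2.1, the four points of color $1$ divide the circle into excursions $\alpha\beta\alpha\beta$, where $\alpha$ runs through $E$ and $\beta$ through $F$. Denote the weight $\kappa(V)$ by listing the excursions of $V$ in brackets. The fourteen noncrossing partitions give
$$
\begin{aligned}
\kappa_2(E\circ_fF)={}&f^3[\alpha]^2[\beta]^2
+f^2\big(4[\alpha\beta][\alpha][\beta]+[\alpha\alpha][\beta]^2+[\beta\beta][\alpha]^2\big)\\
&+2f\big([\alpha\beta]^2+[\alpha\alpha\beta][\beta]+[\alpha\beta\beta][\alpha]\big)+[\alpha\beta\alpha\beta].
\end{aligned} \tag{2.7}
$$
Here $[\alpha]=\kappa_1(E)$, $[\alpha\alpha]=\kappa_2(E)$, $[\alpha\beta]=\kappa_1(EF)$, and similarly for $\beta$.

## 3. Critical segments

In this section the parameters are complex numbers.

**Definition 3.1.** A segment $Z$ is *null* if $\kappa_1(Z)=0$. It is *critical of order* $\ell\ge2$ if
$$
\kappa_1(Z)=\dots=\kappa_{\ell-1}(Z)=0,\qquad \kappa_\ell(Z)\neq0,
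$$
and the gradient of $\kappa_1$ with respect to the parameters does not vanish at $Z$.

**Remark 3.1.** By (2.5), the polynomial $\kappa_1$ is affine in each parameter and contains the monomial $e_1\cdots e_{l-1}$. Hence null segments exist in every length $l\ge2$. Also, $\kappa_1$ is squarefree, so its gradient is nonzero on a dense subset of its zero set. A null segment with $\kappa_k\ne0$ is therefore a limit of critical segments of order at most $k$.

**Definition 3.2.** The *index* of $\nu$ is the least $m\ge4$ such that
$$
\theta:=a_m-qa_{m-1}-\Delta a_{m-2}\ne0 .
$$
If there is no such integer, we put $m=\infty$. This happens exactly when $R_{\widetilde\nu}(z)=z/(1-qz-\Delta z^2)$.

The *coupling* of two segments $Z,Z'$ through a segment $L$ is
$$
\Gamma(Z,L,Z')=\kappa_1(L)\kappa_1(ZLZ')-\kappa_1(ZL)\kappa_1(LZ').
$$

**Lemma 3.1.** *Let $m<\infty$. There are a critical segment $Z$ of order $2$ and length at most $m$, segments $Z_j\in\{Z,Z^*\}$, and non-null segments $L_j$ of length at most $m-2$, such that $\Gamma(Z_j,L_j,Z_{j+1})\ne0$ for all $j\ge1$.*

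*Proof.* It suffices to find such $Z_j$, together with null $L_j$ satisfying
$$
\kappa_1(Z_jL_j)\,\kappa_1(L_jZ_{j+1})\neq0. \tag{3.1}
$$
The coupling is then nonzero, and it stays nonzero when $L_j$ is moved slightly to a non-null segment.

Let $E_0=(-q)$ be the null segment of length $2$, and let $F$ have length $m-2$. Grouping (2.5) according to $i_1$, write $\kappa_1(F)=\sum_{i=1}^{m-2}a_ig_i$, where $g_{m-2}=1$. By the minimality of $m$,
$$
\kappa_1(E_0F)=\sum_{i=1}^{m-2}(a_{i+2}-qa_{i+1})g_i=\Delta\,\kappa_1(F)+\theta .
$$
Together with reversal, this shows that
$$
\kappa_1(E_0F_0)=\kappa_1(F_0E_0)=\theta
$$
for every null $F_0$ of length $m-2$.

If $\kappa_2(E_0)\ne0$, take $Z_j=E_0$ and $L_j=F_0$. If $\kappa_2(F_0)\ne0$ for some null $F_0$, we may assume that $F_0$ is critical, and take $Z_j=F_0$ and $L_j=E_0$.

In the remaining case, $\kappa_2$ vanishes on all null segments of lengths $2$ and $m-2$. Since $\kappa_1$ is squarefree, it divides $\kappa_2$ in these lengths. Fix a null $F_0$, and let $E\to E_0$ and $F\to F_0$ through non-null segments. In the notation of (2.7),
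$$
[\alpha]\to0,\qquad[\beta]\to0,\qquad [\alpha\beta]\to\theta,\qquad [\alpha\alpha]=O([\alpha]),\qquad[\beta\beta]=O([\beta]).
$$
Put $f=-[\alpha\beta]/([\alpha][\beta])$ and $Z=E\circ_fF$. Then $Z$ is null by (2.6), while (2.7) gives
$$
[\alpha][\beta]\,\kappa_2(Z)\longrightarrow(-1+4-2)\theta^3=\theta^3 .
$$
By (2.6), for $F'\in\{F_0,F_0^*\}$ we also have
$$
\begin{aligned}
[\beta]\,\kappa_1(ZE_0)&=[\beta]\,\kappa_1(EFE_0)-[\alpha\beta]\,\kappa_1(FE_0)\longrightarrow-\theta^2,\\
[\alpha]\,\kappa_1(F'Z)&=[\alpha]\,\kappa_1(F'EF)-[\alpha\beta]\,\kappa_1(F'E)\longrightarrow-\theta^2 .
\end{aligned}
$$
Thus some null $Z$ of length $m$ has $\kappa_2(Z)$, $\kappa_1(ZE_0)$, $\kappa_1(F_0Z)$ and $\kappa_1(F_0^*Z)$ all nonzero. By Remark 3.1, we may take it to be critical. The periodic sequence $Z,E_0,Z^*,F_0,Z,E_0,\dots$ then satisfies (3.1). ∎

If no coupling is required, the length can be bounded independently of $\nu$.

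**Lemma 3.2.** *If $(a_k)$ is not geometric, there is a critical segment of length at most $5$.*

*Proof.* By Lemma 3.1 we may assume that $6\le m\le\infty$. Then $a_4=q^3+2q\Delta$ and $a_5=qa_4+\Delta a_3$. By Remark 3.1, it suffices to find a null segment on which some $\kappa_k$ is nonzero. Note that
$$
\kappa_1(e)=e+q,\qquad \kappa_1(e,f)=(e+q)(f+q)+\Delta .
$$

*Case 1: $q\Delta\ne0$.* By (2.7),
$$
\kappa_2(e)=e^3+6qe^2+(2q^2+4a_3)e+a_4,
$$
so $\kappa_2(-q)=-2q\Delta\ne0$.

*Case 2: $q=0$ and $\Delta\ne0$.* Now $(a_1,\dots,a_5)=(1,0,\Delta,0,\Delta^2)$. Apply (2.7) to $E=(e)$ and the segment $F$ of length one. Each region has at most four points to be partitioned, and its weight is given by
$$
\begin{gathered}
[\alpha]=e,\quad[\beta]=1,\quad[\alpha\beta]=\Delta,\quad[\alpha\alpha]=e^3+4\Delta e,\quad[\beta\beta]=0,\\
[\alpha\alpha\beta]=\Delta^2+3\Delta e^2,\quad[\alpha\beta\beta]=\Delta e,\quad[\alpha\beta\alpha\beta]=a_6+4\Delta^2e .
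\end{gathered}
$$
Hence
$$
\kappa_2(e,f)=a_6+(e+f)(e^2f^2+8\Delta ef+4\Delta^2).
$$
On the null curve $ef=-\Delta$, this equals $a_6-3\Delta^2(e+f)$, which is not identically zero.

*Case 3: $\Delta=0$.* Here $m$ is finite and is the least integer with $a_m\ne q^{m-1}$. All segments $(-q,f)$ are null. We show that $\kappa_k(-q,f)\not\equiv0$ for $k=\lceil m/3\rceil$.

Let $\kappa_k'$ be defined like $\kappa_k$, with each $a_i$ replaced by $q^{i-1}$. Then $\kappa_k'(-q,f)=0$. To see this, apply Lemma 2.1 with $E_1=(-q)$ and $E_2$ of length one. Each term contains a region $V$ which visits $E_1$. To fill $V$, we choose a noncrossing partition $\sigma$ of an even number $2i>0$ of points. If the refined walk of $V$ has length $2h$, then by (2.1) the weight of this filling is
$$
(-q)^{2i-|\sigma|}\,q^{h-(2i+1-|\sigma|)}=(-1)^{|\sigma|}q^{h-1}.
$$
Kreweras complementation on $2i$ points changes the parity of $|\sigma|$, so these weights cancel.

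Consequently $\kappa_k(-q,f)=\kappa_k(-q,f)-\kappa_k'(-q,f)$. Only partitions having a region of length at least $2m$ contribute to this difference. They have at most $3k-m+1$ regions, so their total degree in the two parameters is at most $3k-m$.

A partition of degree $3k-m$ in $f$ therefore has one region of length $2m$, and all its other regions have length $2$. It contributes $a_m-q^{m-1}$ to the coefficient of $f^{3k-m}$. Such partitions exist, since $3k-m\le2\le k$ and we can cut off $3k-m$ peaks by chords of color $2$. So this coefficient is nonzero. ∎

## 4. Scaling limit

Let $\mathcal K$ be a field of characteristic zero, and let $f$ be algebraic over $\mathcal K(x)$. We denote by $\deg f$ and $\operatorname{Mon}f$ the degree and the Galois group of its minimal polynomial over $\overline{\mathcal K}(x)$. For $\mathcal K=\mathbb C$, this group is the usual monodromy group.

Both invariants are unchanged if we enlarge the field of constants, make an affine change of $x$, or replace $f$ by another generator of the same field. For $f\in\mathcal K((x))$, the degree can also be computed over $\mathcal K(x)$.

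We write $f\succeq f_0$ if $f$ is transcendental, or if both functions are algebraic, $\deg f\ge\deg f_0$, and $\operatorname{Mon}f_0$ is a subquotient of $\operatorname{Mon}f$. This relation is transitive. We shall use the following standard specialization principle.

**Lemma 4.1.** *Let $\mathcal K(x,f)$ carry a valuation, trivial on $\mathbb Q$, for which $x$ and $f$ are integral, with residues $x_0$ and $f_0$. Suppose that $x_0$ is transcendental over the residue field $\mathcal K_0$ of $\mathcal K$. Then $f\succeq f_0$, where $f_0$ is regarded over $\mathcal K_0(x_0)$.*

*In particular, if all coefficients of $f\in\mathcal K_0(\delta)[[x]]$ are regular at $\delta_0\in\mathcal K_0$, then $f\succeq f|_{\delta=\delta_0}$.*

*Proof.* We use basic facts on extensions of valuations [6, Chapters 2, 3 and 5]. If $f$ is algebraic, extend the valuation to its splitting field over $\overline{\mathcal K}(x)$. On $\overline{\mathcal K}(x)$ it is the Gauss valuation, with residue field $\overline{\mathcal K_0}(x_0)$.

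Residue degrees do not exceed degrees, which gives the inequality. The residue extension of a finite Galois extension is Galois, and its group is a quotient of the decomposition group. This gives the assertion on groups. For the last statement, value a power series by the least order of vanishing of its coefficients at $\delta_0$. ∎

Let $C$ denote $C_E$ for the segment of length $p$ with indeterminate parameters. By (2.4), for generic dimensions $S_\mu$ has the same degree and monodromy group as $C^{-1}$.

**Proposition 4.1.** *Let $Z$ be critical of order $\ell$. Let $Z_1,L_1,\dots,Z_n,L_n$ have total length $p$, where $Z_j\in\{Z,Z^*\}$ and each $L_j$ is non-null. Put*
$$
c_j=\frac{\Gamma(Z_j,L_j,Z_{j+1})}{\kappa_1(L_j)^2},\qquad
K(h)=\Big(\prod_{j=1}^{n-1}(1+\eta c_j\partial_j\partial_{j+1})\Big)h_1\cdots h_n ,
$$
*where $\partial_j=\partial/\partial h_j$. For indeterminates $\eta,t_1,\dots,t_n$, let $h_j\in\mathbb C(\eta,t)[[x]]$ be the solution of*
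$$
t_j=h_j+\big(x\,\partial_j\log K(h)\big)^{\ell-1},\qquad h_j(0)=t_j. \tag{4.1}
$$
*Then $C^{-1}\succeq H$, where $H(x)=K(h(x))$.*

*Proof.* Put $\gamma=\kappa_\ell(Z)$ and $\varepsilon=\delta^{\ell-1}$. Choose a vector $\dot Z_j$ along which the derivative of $\kappa_1$ at $Z_j$ equals $1$, and let $\widehat Z_j=Z_j+\varepsilon t_j\dot Z_j$. Then
$$
\kappa_1(\widehat Z_j)=\varepsilon t_j+O(\varepsilon^2),\qquad
\kappa_i(\widehat Z_j)=O(\varepsilon)\quad(1<i<\ell),\qquad
\kappa_\ell(\widehat Z_j)=\gamma+O(\varepsilon). \tag{4.2}
$$
We apply Lemma 2.1 to
$$
E=\widehat Z_1\circ_{1/\varepsilon}L_1\circ_{1/\varepsilon}\cdots\circ_{1/\varepsilon}\widehat Z_n\circ_{1/\varepsilon}L_n .
$$
The colors are now $0,\dots,2n$, and $\widehat Z_j$ lies between the colors $2j-2$ and $2j-1$.

*1st step: powers of $\delta$.* Fix $\sigma\in\mathcal P_k^0(2n)$. For a region $V$, let $P(V)$ be its number of peaks, and let $J(V)$ be its number of upward steps across the segments $L_j$. Then $\sum_VJ(V)=nk$.

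At a point of intermediate color, the sequence of colors on the circle is either ascending or descending. A side of a polygon $U$ of intermediate color is a peak of the adjacent region exactly when it joins a descending vertex to the next vertex of $U$ and that vertex is ascending. The number $P(U)$ of such sides is at most $|U|/2$. Therefore
$$
\operatorname{def}(U):=|U|-1-P(U)\ge0 .
$$
Equality holds exactly for singletons and for chords joining an ascending point to a descending one. For the singletons of extreme colors, put $\operatorname{def}(U)=0$.

There are $k$ further peaks, at the points of color $2n$. Counting all peaks and using (2.1), we get
$$
\sum_V(P(V)-1)+\sum_U\operatorname{def}(U)=k-1 .
$$
By (2.1), the parameters $1/\varepsilon$ contribute $\varepsilon\prod_V\varepsilon^{-1}$. Hence
$$
\delta^{k-1}\varepsilon^{nk-1}\kappa_k(E)=\sum_\sigma\ \prod_U\delta^{\operatorname{def}(U)}\prod_V\delta^{P(V)-1}\varepsilon^{J(V)-1}\kappa(V). \tag{4.3}
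$$

A region with $J(V)=0$ stays in one $\widehat Z_j$. If it has $i$ peaks, its factor in (4.3) is $\delta^{i-\ell}\kappa_i(\widehat Z_j)$. By (4.2), every factor in (4.3) is thus regular at $\delta=0$. A partition survives in the limit only if all its polygons have $\operatorname{def}(U)=0$ and each region is of one of the following types:

1. one peak, covering $Z_j$ only, with weight $t_j$;
2. one peak, covering $L_j$, $Z_jL_j$, $L_jZ_{j+1}$ or $Z_jL_jZ_{j+1}$, with weight $\kappa_1$ of that segment;
3. $\ell$ peaks, covering $Z_j$ only, with weight $\gamma$.

Let $\Phi(z)$ be the generating function of the limits of (4.3).

*2nd step: trees.* A surviving chord is a peak on one side and a valley on the other. A surviving partition is therefore a tree of regions of types 1–3, in which the peaks and valleys of intermediate colors are glued in pairs of equal color. The tree is rooted at a valley of color $0$.

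Conversely, gluing any such finite rooted tree gives a closed walk with peaks only at $2n$ and valleys only at $0$. So the tree determines a unique element of $\mathcal P_k^0(2n)$, where $k$ is the number of valleys of color $0$.

Let $z$ mark these valleys. Let $u_c$ count the branches entered through a valley of color $c$, and $v_c$ those entered through a peak of color $c$, the entrance itself having weight one. With $u_{2n}=1$ and $v_0=z$, we have $\Phi=zu_0$. Let $\lambda_{cc'}$ be the weight of the region of type 1 or 2 extending from $c$ to $c'$, or zero if there is none. Removing the first region of a branch gives
$$
\begin{aligned}
u_c&=\sum_{c'>c}\lambda_{cc'}u_{c'}+\mathbf 1_{\{c\text{ even}\}}\,\gamma\, u_{c+1}^{\ell}v_c^{\ell-1} &&(c<2n),\\
v_c&=\sum_{c'<c}\lambda_{c'c}v_{c'}+\mathbf 1_{\{c\text{ odd}\}}\,\gamma\, v_{c-1}^{\ell}u_c^{\ell-1} &&(c>0).
\end{aligned}
$$
The nonlinear terms are absorbed by replacing each weight $t_j$ with
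$$
h_j=t_j+\gamma(u_{2j-1}v_{2j-2})^{\ell-1}.
$$
After this replacement, $u_c$ is the total weight of increasing paths from $c$ to $2n$, and $v_c/z$ is the total weight of those from $0$ to $c$. Let $Q(h)$ be the total weight of increasing paths from $0$ to $2n$. We obtain
$$
\Phi=zQ(h),\qquad h_j=t_j+\gamma\big(z\,\partial_jQ(h)\big)^{\ell-1}. \tag{4.4}
$$

*3rd step: normalization.* In an increasing path, each $L_j$ absorbs a subset of its neighbors. Hence $Q$ is obtained from $h_1\cdots h_n$ by applying the operators
$$
\kappa_1(L_j)+\kappa_1(Z_jL_j)\partial_j+\kappa_1(L_jZ_{j+1})\partial_{j+1}+\kappa_1(Z_jL_jZ_{j+1})\partial_j\partial_{j+1},
$$
for $1\le j\le n$, where $\partial_{n+1}=0$. On polynomials affine in each variable, such an operator is the product of the scalar $\kappa_1(L_j)$, a translation, and $1+c_j\partial_j\partial_{j+1}$. So $Q$ is a nonzero multiple of a translate of $K|_{\eta=1}$. In particular, $\Phi'(0)=Q(t)\ne0$.

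The coefficients of $C^{-1}$ are polynomials in the parameters and in $1/\kappa_1$. We may therefore substitute the parameters of $E$ one at a time, rescale as in (4.3), and set $\delta=0$. Lemma 4.1 gives $C^{-1}\succeq\Phi^{-1}$.

Taking $x=\Phi(z)$ as the variable in (4.4), we find
$$
\Phi^{-1}(x)=x/Q(h),\qquad h_j=t_j+\gamma\big(x\,\partial_j\log Q(h)\big)^{\ell-1}.
$$
Now translate $h$ and $t$ by the same vector, multiply both by $\sqrt\eta$ for a new indeterminate $\eta$, and rescale $x$. This turns the system into (4.1), and $\Phi^{-1}$ into a constant multiple of $x/H(x)$. ∎

## 5. Lower bounds

**Theorem 5.1.** *Suppose that the even free cumulants of $\nu$ do not form a geometric sequence. Then, for every $p$ and generic dimensions,*
$$
\deg S_\mu\ge2^{\lfloor p/6\rfloor}\qquad\text{and}\qquad\deg G_\mu\ge2\deg S_\mu .
$$

*Proof.* Let $n=\lfloor p/6\rfloor$. For the first inequality we may assume that $n\ge1$. Take each $Z_j$ to be the segment of Lemma 3.2. Let $L_1,\dots,L_{n-1}$ have length one, and let $L_n$ be a non-null segment of the remaining length. Proposition 4.1, followed by the specialization $\eta=0$, gives
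$$
C^{-1}\succeq h_1\cdots h_n,\qquad\text{where}\quad t_j=h_j+(x/h_j)^{\ell-1}.
$$
The elements $x,h_1,\dots,h_n$ are algebraically independent, and $t_j$ is a rational function of degree $\ell$ in $h_j$. So all $\ell^n$ solutions of this system are conjugate over $\mathbb C(x,t)$.

Suppose that two solutions $h,h'$ have the same product. Then $\lambda=h_j'/h_j$ is algebraic both over $\mathbb C(x,t_j)$ and over $\mathbb C(x,t_i:i\ne j)$, hence over $\mathbb C(x)$. Since $h_j$ is transcendental over $\mathbb C(x)$, the identity
$$
(\lambda-1)h_j+(\lambda^{1-\ell}-1)(x/h_j)^{\ell-1}=0
$$
forces $\lambda=1$. Thus the product has degree $\ell^n\ge2^n$.

For the second inequality, assume that $G_\mu$ is algebraic. Then so are $\Psi$ and the series $C_E^{-1}$ of Proposition 2.1. Let $F(x,w)$ be the irreducible equation of $w=C_E^{-1}(x)$ over $\mathcal K=\mathbb Q(a_2,a_3,\dots,d_1,\dots,d_{p-1})$. The number $s=d_0+d_p$ belongs to $\mathcal K$, while $y=d_0d_p$ is transcendental over $\mathcal K$.

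By (2.3), $\Psi$ is a root of $F(x,\Lambda z(x^2+sx+y))$. This polynomial is irreducible in $\mathcal K(z)[x,y]$, since it comes from $F$ by an invertible change of variables. By Gauss's lemma it is irreducible over $\mathcal K(y,z)$. The coefficient of its highest power of $z$ has degree at least $2\deg_wF$ in $x$. Hence $\deg G_\mu=\deg\Psi\ge2\deg S_\mu$. ∎

For the monodromy group we keep the couplings. Near a suitable point, system (4.1) reduces to a quadratic recurrence of Hénon type. We treat it by the classical method of finding simple branching; see, for instance, [8].

**Lemma 5.1.** *Let $n\ge2$, let $c_1,\dots,c_{n-1}$ be nonzero, and put $c_0=c_n=0$. Let*
$$
T_j(w)=w_j^2+c_{j-1}w_{j-1}+c_jw_{j+1},\qquad 1\le j\le n.
$$
*The extension $\mathbb C(w)/\mathbb C(T)$ has degree $2^n$ and is generated by $w_1+\dots+w_n$. The Galois group of its normal closure is the symmetric group $\mathfrak S_{2^n}$.*

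*Proof.* The leading forms $w_j^2$ have no common nontrivial zero, so $T:\mathbb C^n\to\mathbb C^n$ is finite of degree $2^n$. Its monodromy group is transitive. Since $\mathbb C^n$ is simply connected, the group is generated by small loops around general points $y$ of the branch hypersurface. It suffices to show that these loops act as transpositions.

The Jacobian matrix $J(w)$ is symmetric and tridiagonal, with diagonal entries $2w_j$. Its determinant is affine in each variable, hence squarefree. So each ramified point $w$ above $y$ has ramification index two. The image of $J(w)$ is the tangent hyperplane to the branch hypersurface at $y$. By symmetry, the kernel of $J(w)$ is spanned by the coefficient vector $u$ of that hyperplane, which depends only on $y$.

The tridiagonal recurrence shows that $u_1,u_n\ne0$. If $u_j=0$ for some $1<j<n$, the principal minors on $\{1,\dots,j-1\}$ and $\{j+1,\dots,n\}$ both vanish. They are nonconstant polynomials in disjoint sets of variables. This is a condition of codimension two, and it does not occur above a general $y$. Therefore
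$$
2w_j=-(c_{j-1}u_{j-1}+c_ju_{j+1})/u_j
$$
determines $w$. There is only one ramified point above $y$, and the group is $\mathfrak S_{2^n}$.

It follows that the extension has no proper intermediate fields. If $\sum w_j$ belonged to $\mathbb C(T)$, it would belong to $\mathbb C[T]$ by integrality. But every nonzero element of $\mathbb C[T]$ has even degree in $w$, since the leading forms are algebraically independent. ∎

**Theorem 5.2.** *Suppose that $\nu$ has finite index $m$, that $n=\lfloor p/(2m-2)\rfloor\ge3$, and that the dimensions are generic. Then $S_\mu$ is transcendental, or the alternating group $\mathfrak A_{2^n}$ is a subquotient of its monodromy group. In either case, $S_\mu$ does not belong to any field obtained from $\mathbb C(z)$ by successively adjoining radicals and roots of polynomials of degree less than $2^n$.*

*Proof.* Take $Z_1,L_1,\dots,L_{n-1},Z_n$ from Lemma 3.1. Their total length is less than $p$, so we can complete them by a non-null $L_n$. Proposition 4.1 applies with $\ell=2$ and $c_1\cdots c_{n-1}\ne0$.

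Put $c_0=c_n=0$ and $s_j=c_{j-1}+c_j$. From the definition of $K$,
$$
\partial_j\log K=\frac1{h_j}-\frac{\eta}{h_j^2}\Big(\frac{c_{j-1}}{h_{j-1}}+\frac{c_j}{h_{j+1}}\Big)+\eta^2\rho_j(h,\eta),
$$
where $\rho_j$ is rational and regular at $h=(1,\dots,1)$, $\eta=0$.

By (4.1), the field $\mathbb C(\eta,x,h)$ contains all $t_j$, so its $n+2$ generators are algebraically independent. Introduce new generators $\eta,\xi,w_1,\dots,w_n$ by
$$
x=1+\eta^2\xi,\qquad h_j=1+\eta(w_j-s_j),
$$
and give $\mathbb C(\xi,w)(\eta)$ the $\eta$-adic valuation. Expanding (4.1) and $H=K(h)$, we get
$$
\begin{aligned}
t_j&=2-\eta s_j+\eta^2\big(b_j+\xi+T_j(w)\big)+O(\eta^3),\\
H&=1+\eta\,(b_0+w_1+\dots+w_n)+O(\eta^2),
\end{aligned}
$$
with constants $b_0,\dots,b_n$.

Thus $(t_j-2+\eta s_j)/\eta^2-b_j$ has residue $y_j=\xi+T_j(w)$. The elements $y_1,\dots,y_n,\xi$ are algebraically independent. Hence $\mathbb C(\eta,t)$ has residue field $\mathbb C(y)$, and $\xi$ remains transcendental over it. Lemma 4.1, applied to $(H-1)/\eta-b_0$ with variable $\xi$, gives
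$$
H\succeq w_1+\dots+w_n .
$$

By Lemma 5.1, the Galois group of this sum over $\mathbb C(y,\xi)=\mathbb C(T,\xi)$ is $\mathfrak S_{2^n}$. Its group over $\overline{\mathbb C(y)}(\xi)$ is a normal subgroup. If that subgroup were trivial, all $w_j$ would be rational in $\xi$. The equations $T_j(w)=y_j-\xi$ would then force some $w_j$ to have a pole at infinity. For the $w_j$ with the highest pole, $T_j(w)$ would have a pole of even order, which is impossible. Since $2^n\ge8$, the subgroup contains $\mathfrak A_{2^n}$. This proves the first assertion.

Finally, consider the normal closure of a tower as in the statement. Its Galois group has a subnormal series whose factors are cyclic or embed in $\mathfrak S_{2^n-1}$. Any simple subquotient of the group is a subquotient of one of these factors. This excludes $\mathfrak A_{2^n}$, which is nonabelian, simple, and of order greater than $(2^n-1)!$. ∎

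**Remark 5.1.** Both theorems use the genericity of the dimensions, and we make no claim for square blocks. For $R_{\widetilde\nu}(z)=z/(1-qz-\Delta z^2)$ with $\Delta\ne0$, Theorem 5.1 applies, but we do not decide whether an analogue of Theorem 5.2 holds. The constants in the exponents have not been optimized.

## 6. Upper bounds and examples

The other half of the dichotomy is a routine application of free multiplicative convolution. The rational function which it produces for a squared Wishart matrix also occurs for sample autocovariance matrices [4].

**Proposition 6.1.** *If $a_k=q^{k-1}$ for all $k$, then, for all $p$ and all dimensions,*
$$
\Psi=z(1+q\Psi)\prod_{j=0}^p(\Psi+d_j)\prod_{j=1}^{p-1}\frac{(1+qd_j+2q\Psi)^2}{1+qd_j+q\Psi}. \tag{6.1}
$$
*In particular, $S_\mu$ is rational and $\deg G_\mu\le3p$.*

*Proof.* Since $r_4\ge-r_2^2$, we have $1+qd_j>0$. After clearing denominators, each coefficient of (6.1) is a polynomial identity in $q$. So we may assume that $q=1/\lambda>0$.

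Take $Y=AA^*$, where $A$ is Gaussian of size $N\times\lfloor\lambda N\rfloor$ with entries of variance $1/N$. All free cumulants then equal $\lambda$, and we normalize at the end. The Wishart matrices $W_j=A^*D_jA$ are independent and asymptotically free, and
$$
\operatorname{Tr}(BB^*)^k=\operatorname{Tr}(W_0W_1\cdots W_{p-1}W_pW_{p-1}\cdots W_1)^k .
$$
We therefore need the free multiplicative convolution of the limit laws of $W_0,W_1^2,\dots,W_{p-1}^2,W_p$.

For any of these matrices, let $x=x(z)$ be its limit moment series without constant term, under $N^{-1}\operatorname{Tr}$. The reciprocal $S$-transform at $x/\lambda$ is $x/((\lambda+x)z)$. For $W_j$ it equals $x+d$, where $d=d_j$.

Let $x_\pm$ be the series of $W_j$ evaluated at $\pm\zeta$. The series of $W_j^2$ at $z=\zeta^2$ is $x=(x_++x_-)/2$, and
$$
\pm\zeta^{-1}=(x_\pm+d)(x_\pm+\lambda)/x_\pm .
$$
Adding these equations gives $x_+x_-=-d\lambda x/(d+\lambda+x)$. Multiplying them then gives
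$$
\frac{x}{(\lambda+x)z}=\frac{(x+d)(\lambda+d+2x)^2}{\lambda+d+x}.
$$
Multiplying the reciprocal $S$-transforms and replacing $Y$ by $Y/\sqrt\lambda$, we obtain (6.1). ∎

For $p=2$ and the formal values $q=d_j=1$, equation (6.1) reduces to the equation for rescaled Raney numbers in [10, Example 7.2].

We show next that the exponential order in Section 5 cannot be improved in general.

**Proposition 6.2.** *Suppose that $r_k=b_0\delta_{k,2}+\sum_{i=1}^g\lambda_ib_i^k$, as for a linear combination of independent Gaussian Wigner and Wishart matrices. Then, for all $p$ and all dimensions, both $\deg G_\mu$ and $\deg S_\mu$ are at most $6^{4(3g+1)(p+1)}$.*

*Proof.* Color $\mathbb Z_{2p}$ by $0,1,\dots,p,\dots,1$, and define a $2p\times2p$ matrix by
$$
A_{\alpha\beta}=\sum_{\substack{l\ge0\\ l\equiv\beta-\alpha}}\zeta^l\,\lim\tau\big(D_{c(\alpha)}YD_{c(\alpha+1)}\cdots YD_{c(\alpha+l)}\big).
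$$
It is block diagonal with respect to the colors, with blocks $A_c$ of size at most two. Moreover, $A_{00}=d_0+\Psi(\zeta^{2p})$.

Put $M_{\alpha\beta}=\zeta A_{\alpha+1,\beta}$. Splitting off the cumulant which contains the first factor $Y$ gives
$$
A_c=d_cI+\sum_{k\ge1}r_k(M^k)_{cc}=d_cI+b_0(M^2)_{cc}+\sum_{i=1}^g\lambda_i(G_{i,c}-I).
$$
Here the subscripts of $M$ refer to color blocks, and $G_{i,c}$ is the $c$th diagonal block of $(I-b_iM)^{-1}$.

The matrix $M$ is block tridiagonal with zero diagonal blocks. Schur complements therefore give
$$
G^{\pm}_{i,c}=I+\Sigma^\pm_{i,c}G^\pm_{i,c},\qquad G_{i,c}=I+(\Sigma^+_{i,c}+\Sigma^-_{i,c})G_{i,c},
$$
where $\Sigma^\pm_{i,c}$ abbreviates $b_i^2M_{c,c\pm1}G^\pm_{i,c\pm1}M_{c\pm1,c}$, and terms with nonexistent colors are omitted.

We have obtained a square system for at most $4(3g+1)(p+1)$ unknowns. Its equations have degree at most six in the unknowns and $\zeta$, and its Jacobian at $\zeta=0$ is unipotent. Our solution thus lies on a one-dimensional irreducible component. By Bézout's inequality [7, Chapter 8], the degree of this curve is at most the stated bound.

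Projection gives a polynomial relation between $\zeta$ and $\Psi(\zeta^{2p})$ of no larger degree. Separating the powers of $\zeta$ modulo $2p$ gives such a relation between $z$ and $\Psi(z)$. It bounds the degrees of both $\Psi$ and $\Psi^{-1}$. ∎

**Corollary 6.1.** *Let $\nu$ be freely infinitely divisible, let $p\ge18$, and let the dimensions be generic. If $(a_k)$ is geometric, then $S_\mu$ is rational. Otherwise it cannot be obtained by radicals and equations of degree less than $2^{\lfloor p/6\rfloor}$.*

*Proof.* By the free Lévy–Khintchine formula [11, Lecture 13], $r_{k+2}=\int u^k\,d\rho(u)$ for a probability measure $\rho$. Hence
$$
a_4-qa_3-\Delta a_2=\int u^2(u^2-q)^2\,d\rho(u).
$$
If this integral vanishes, then $u^2\in\{0,q\}$ almost everywhere. Since $\int u^2d\rho=q$, it follows that $u^2=q$ almost everywhere, and $(a_k)$ is geometric. Otherwise $m=4$. Now apply Proposition 6.1 and Theorem 5.2. ∎

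**Example 6.1.** Let $Y$ be the sum of a Gaussian Wigner matrix and an independent standard Wishart matrix. Before normalization, $R_{\widetilde\nu}(z)=z+z/(1-z)$. For either summand alone, $S_\mu$ is rational. For blocks of independent copies of the sum, (1.1) requires one square root, whatever the value of $p$. For blocks of the sum itself and generic dimensions,
$$
2^{\lfloor p/6\rfloor}\le\deg S_\mu\le6^{16(p+1)},
$$
and $S_\mu$ is not expressible by radicals when $p\ge18$.

**Example 6.2.** Let $Y$ be a Haar distributed projection of rank $\lfloor N/2\rfloor$. After normalization, $(a_1,\dots,a_4)=(1,-1,2,-5)$, so $\theta=-2$ and $m=4$. Here $S_{\widetilde\nu}(x)=1+x$, and the $S$-transform (1.1) for independent copies is rational. For blocks of one projection, $S_\mu$ is algebraic by [2]. For generic dimensions and $p\ge18$, its monodromy group has the alternating group on $2^{\lfloor p/6\rfloor}$ letters as a subquotient.
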